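# Coresets of Optimal Size via Bilevel Optimization, without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *bilevel coreset* is a small weighted subset chosen so that the model trained on it has low loss on all the data. Borsos, Mutný and Krause bound the suboptimality of an $m$-point coreset by $O(1/m)$, provided that this loss is *convex in the weights*. That hypothesis already fails for ridge regression. For regularized kernel models with any nonnegative smooth convex loss, we remove it and improve the rate to $O(1/m^2)$. The construction is deterministic, and the bound has no logarithmic factors and no dependence on the feature dimension. We obtain faster rates for more regular kernels and prove matching lower bounds.

## 1 Introduction

A learner with limited memory must decide which examples to keep. A natural criterion is the full-data loss $G(w)$ of the model trained with sparse nonnegative weights $w$. Borsos, Mutný and Krause [1] minimize $G$ by matching pursuit. Their Theorem 1, which also appears in the journal version [2], states that if $G$ is convex and $\Lambda$-smooth, then $m$ points give

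$$G(w)-G^*\le \frac{8\Lambda+4\epsilon_1}{m+3},\tag{1}$$

where $G^*=\inf G$ and $\epsilon_1$ is the initial gap. In the underlying result [3, Theorem 2], $\Lambda$ is multiplied by the squared $\ell_1$-radius of the optimum and the iterates. We keep this radius explicit.

The guarantee does not cover the kernel models used to build coresets in [1]. Consider scalar ridge regression on the points $(1,1)$ and $(1,-1)$, with halved squared losses and regularizer $\theta^2/2$. Then $G(t,0)=\frac12+\frac{t^2}{2(1+t)^2}$ is bounded and strictly increasing on $[0,\infty)$, so $G$ is not convex.

**Contributions.** We determine the optimal rate for these models. In the table, $\rho$ is the normalized total weight of a comparison weighting, and $R$ is the normalized norm of a comparison model. The loss scale and the number of outputs are fixed.

| Result | Setting | Excess loss with $m$ points |
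|---|---|---|
| Matching pursuit [1, 2] | $G$ convex | $O(\rho^2/m)$ |
| Theorems 2(a) and 3(a) | kernel models, $G$ possibly nonconvex | $\Theta(\rho^2/m^2)$ |
| Random sampling [4] | kernel models | $O(R/\sqrt m)$ |
| Theorems 2(b) and 3(b) | kernel models | $\Theta((R^2/m)^{2/3})$ |

The upper bounds come from a new algorithm that alternates insertion with pruning. For an abstract convex $C^2$ objective, we also show that the largest Hessian eigenvalue in (1) can be replaced by the $\lceil m/2\rceil$-th largest (Proposition 1).

## 2 Related Work

**Coresets.** For logistic regression with regularizer $\|\theta\|^2/k$, Alishahi et al. [5] show that $\tilde O(k/\varepsilon^2)$ samples approximate the objective uniformly, independently of the dimension. For ridge regression, Kacham and Woodruff [6] obtain a $(1+\varepsilon)$-approximate solution from $\Theta(d_\lambda/\varepsilon)$ rows, where $d_\lambda$ is the statistical dimension. Both results concern the regularized objective. The outer objective of [1] is the unregularized loss, for which we find that the correct dependence is $1/\sqrt\varepsilon$. In dimension $d$, exact recovery for least squares is possible with $2d$ points [7], and smaller budgets are studied in [8, 9]. These budgets give no compression when the kernel matrix has full rank.

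**Sparse approximation.** Frank–Wolfe methods give the rate $1/m$ [10]. Compactness or spectral decay yields faster rates for signed greedy approximation [11] and for positive quadrature [12]. Thinning has also been applied to kernel regression [13]. Our pruning step descends from the Carathéodory-type recombination used in [12]. The added difficulty is that the model is *retrained* after the weights change, so it depends on them nonlinearly. Bounding supports through second-order conditions for a concave penalty is an idea from sparse recovery [14].

**Bilevel optimization.** We use the value-function reformulation [15] with an auxiliary copy of the inner variable, as in penalty methods [16]. Our insertion rule resembles the reducible loss of [17], which was applied to continual learning in [18].

## 3 Optimal Coresets via Bilevel Optimization

Let $\mathcal H$ be a real Hilbert space. Example $i\in[n]$ has loss $\ell_i(\theta)=\phi_i(A_i\theta)$. Here $A_i:\mathcal H\to\mathbb R^c$ is linear with $\|A_i\|^2\le\kappa$, and $\phi_i:\mathbb R^c\to[0,\infty)$ is convex with $\beta$-Lipschitz gradient. For $\lambda>0$ and $w\in\mathbb R^n_+$, set

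$$f(\theta,w)=\sum_i w_i\ell_i(\theta)+\frac\lambda2\|\theta\|^2,\qquad \theta^*(w)=\arg\min_\theta f(\theta,w),$$

$$L(\theta)=\frac1n\sum_i\ell_i(\theta),\qquad G(w)=L(\theta^*(w)).$$

We describe further regularity by an exponent $\sigma\ge0$. For every integer $r\ge0$, we require a subspace $\mathcal H_r$ of dimension at most $r$ such that

$$\|A_ix\|^2\le\kappa(1+r)^{-\sigma}\|x\|^2\qquad\text{for all } i\text{ and all }x\perp\mathcal H_r.\tag{2}$$

This condition always holds with $\sigma=0$.

### 3.1 Warm-up: Convex Objectives and Concave Penalties

A concave penalty forces sparsity as soon as $G$ has a few directions of low curvature.

**Proposition 1.** *Let $G$ be any convex $C^2$ function on $K=\{w\in\mathbb R^n_+:\|w\|_1\le\rho\}$, and let $1\le k<m\le n$. Suppose the $k$-th largest eigenvalue of $\nabla^2G$ is less than $\Lambda_k$ throughout $K$. Put $a=\rho/(m-k)$. Then every local minimizer of $G(w)+\frac{\Lambda_k}2\sum_iw_i(a-w_i)_+$ on $K$ satisfies*

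$$\|w\|_0\le m,\qquad G(w)-\min_KG\le\frac{\Lambda_k\rho^2}{m-k}.$$

The proof is in Appendix A. Taking $k=1$ recovers the order of (1), and taking $k=\lceil m/2\rceil$ improves it whenever the spectrum decays. Convexity and smoothness alone cannot give a faster rate. For $n=2m$ and $G(w)=\frac\Lambda2\|w-\frac\rho n\mathbf 1\|^2$, every $m$-sparse vector has error at least $\Lambda\rho^2/(8m)$.

### 3.2 Incremental Selection with Pruning

We now return to the bilevel objective. The substitutions

$$\theta'=\sqrt{\beta\kappa}\,\theta,\quad A_i'=A_i/\sqrt\kappa,\quad \phi_i'(z)=\phi_i(z/\sqrt\beta),\quad w'=\beta\kappa w/\lambda$$

preserve losses and supports. In the algorithm and the proofs we therefore take $\beta=\kappa=\lambda=1$.

**Selection using a Reference Model.** Along with $w$ we maintain a reference model $\eta$ of low full-data loss. Define

$$V(w)=\min_\theta f(\theta,w),\qquad \Delta(w,\eta)=f(\eta,w)-V(w)\ge0.$$

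The input consists of initial weights $v$, an initial reference $u$, and parameters $\varepsilon\in(0,1]$, $\gamma\ge1$ and $b>0$. Write $s_i(\theta)=\ell_i(\theta)+b$. The input is *admissible* if

$$L(u)\le b,\qquad \Delta(v,u)+5\varepsilon\sum_iv_is_i(u)\le\varepsilon\gamma b.\tag{3}$$

Set $M=(c\gamma^2/\varepsilon)^{1/(2+2\sigma)}$, $a=\gamma/M$ and $\tau=\varepsilon/96$. We use the concave penalty

$$p(x)=3\min\{x,\tau\}+\int_0^x\Big(2-\min\{1,(z/a)^{1/4}\}\Big)\,dz$$

and the potential

$$\Psi(w,\eta)=\Delta(w,\eta)+\varepsilon\sum_ip(w_i)s_i(\eta)+\gamma\big(L(\eta)-L(u)\big).\tag{4}$$

Call $i$ a *violator* if $s_i(\theta^*(w))>(1+3\varepsilon)s_i(\eta)$. Group the small weights into *levels*

$$I_j=\{i:\ a2^{-j-2}<w_i\le a2^{-j-1}\},\qquad j\ge0.$$

A *pruning direction* is a nonzero vector $h$ supported on one level that satisfies two explicit homogeneous linear equations and one homogeneous quadratic inequality. These are given in (9) in Appendix B. One eigenvalue computation per level decides whether such a direction exists.

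> **Algorithm 1: Coresets via Insertion and Pruning**
>
> Start from $(w,\eta)=(v,u)$. In each round, compute $\theta=\theta^*(w)$ and perform the first applicable step.
>
> 1. If some $k\in\operatorname{supp}(w)$ is a violator, increase $w_k$ by $\varepsilon/8$.
> 2. If $0<w_k\le\tau$ for some $k$, set $w_k=0$.
> 3. If a pruning direction $h$ exists, choose its scale and sign so that $|h_i|\le w_i$ for all $i$ and $h_k=-w_k\ne0$ for some $k$. Set $w\leftarrow w+h$ and $\eta\leftarrow\eta-\sum_ih_i\nabla\ell_i(\theta)$.
> 4. If some $k\notin\operatorname{supp}(w)$ is a violator, set $w_k=\varepsilon/8$.
> 5. Return $w$.

The update of $\eta$ in step 3 is the source of the faster rate. Changing the weights perturbs the inner gradient by $e=\sum_ih_i\nabla\ell_i(\theta)$. With a fixed reference, this costs up to $\|e\|^2/2$. Moving the reference by $-e$ cancels that term, and what remains depends on $e$ only through the predictions $A_ie$. The remainder is a quadratic form of bounded *trace*, which saves a factor of $m$.

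**Theoretical Guarantees.** Below, $C$ and $C'$ are positive constants that depend only on $\sigma$.

**Theorem 2.** *Assume (2). With suitable admissible inputs, Algorithm 1 has the following guarantees.*

*(a) Let $v\in\mathbb R^n_+$ and $\rho=\max\{1,\beta\kappa\|v\|_1/\lambda\}$. Let $B>0$ satisfy $G(v)\le B$ and $\sum_iv_i\ell_i(\theta^*(v))\le B\|v\|_1$. For every $m$ with $m^{2+2\sigma}\ge Cc\rho^2$, the algorithm returns $w\in\mathbb R^n_+$ with*

$$\|w\|_0\le m,\qquad G(w)-G(v)\le\frac{C\,c\,\rho^2B}{m^{2+2\sigma}}.$$

*(b) Let $u\in\mathcal H$, $R^2\ge\beta\kappa\|u\|^2$ and $\delta>0$. Started from the empty coreset, the algorithm returns $w\in\mathbb R^n_+$ with $G(w)\le L(u)+\delta$. Throughout the run,*

$$\|w\|_0\le C\left[\Big(1+\frac{R^2}\delta\Big)\sqrt{c\Big(1+\frac{L(u)}\delta\Big)}\,\right]^{1/(1+\sigma)}.$$

If $v$ minimizes $G$, then $B=\max_i\ell_i(0)$ is allowed, because $G(v)\le G(0)$ and $V(v)\le f(0,v)$. Part (a) then gives $G(w)-G^*=O(1/m^2)$ in place of (1), with no convexity assumption on $G$. If $v$ is uniform, one may take $B=G(v)$. Part (b) also applies when good models require very large weights. For $\delta\le\min\{R^2,L(u)\}$, it gives the error

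$$\delta=O\Big((cL(u))^{1/3}\,(R^2/m^{1+\sigma})^{2/3}\Big).$$

No selection method can improve either rate.

**Theorem 3.** *Let $\sigma\ge0$ and $m\ge c\ge1$. In each case below, there is a least squares problem with $c$ outputs that satisfies (2) with $\beta=\kappa=\lambda=1$ and has the stated property for all $w\in\mathbb R^n_+$ with $\|w\|_0\le m$.*

*(a) If $1\le\rho\le m^{1+\sigma}/c$, the uniform weights $v$ of total mass $\rho$ satisfy $G(v)\le\frac12$ and*

$$G(w)-G(v)\ge C'c\rho^2/m^{2+2\sigma}.$$

*(b) If $1\le R^2\le m^{1+\sigma}/c^2$, then $L$ has a minimizer $u$ with $\|u\|\le R$ and $G^*=L(u)\in[\frac18,\frac14]$, and*

$$G(w)-G^*\ge C'c^{1/3}(R^2/m^{1+\sigma})^{2/3}.$$

Theorems 2 and 3 are proved in Appendices B and C.

### 3.3 Relation to Implicit Gradients

Suppose the losses are $C^2$, and let $H$ be the inner Hessian at $\theta=\theta^*(w)$. For $\eta_t=\theta^*(w+\frac tn\mathbf 1)$, the implicit function theorem gives

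$$\frac d{dt}\big[\ell_k(\theta)-\ell_k(\eta_t)\big]_{t=0}=\langle\nabla\ell_k(\theta),H^{-1}\nabla L(\theta)\rangle=-\partial_kG(w).$$

Thus the selection rule of [1] compares the coreset model with an infinitesimally better model. Algorithm 1 compares it with a model that already has the target loss. Once no violator remains, averaging over the data certifies that $G(w)$ is small. This certificate takes the place of convexity.

## 4 Coresets for Kernel Proxies

The proxies for neural networks in [1] use $c$ functions from the RKHS of a kernel $k$. They fit our setting with $A_i\theta=(\theta_1(x_i),\dots,\theta_c(x_i))$ and $\kappa=\max_ik(x_i,x_i)$. Cross-entropy and the halved squared loss both allow $\beta=1$.

**Corollary 4.** *Let $\theta_0$ minimize $L(\theta)+\frac\lambda2\|\theta\|^2$, and let $\varepsilon\in(0,1]$. There is a coreset of size $O\big(\sqrt c\,(1+\beta\kappa/\lambda)/\sqrt\varepsilon\big)$ with $G(w)\le(1+\varepsilon)L(\theta_0)$.*

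*Proof.* Apply Theorem 2(a) with $\sigma=0$, $v=\mathbf 1/n$ and $B=L(\theta_0)$. If $L(\theta_0)=0$, then $\nabla L(\theta_0)=0$, so $\theta_0=0$ and the empty coreset suffices. ∎

**Computational Cost.** Algorithm 1 performs at most $\|v\|_0+64\gamma/\varepsilon$ updates. For $\sigma=0$ this is $\|v\|_0+O(m^2)$, where $m$ is the size bound. Each round needs one inner solve, the predictions of $\theta$ and $\eta$ on the data, and eigenvalue problems no larger than the current support. All of these can be expressed through the kernel matrix.

**Limitations.** Our rates concern coreset size, and we do not claim them for the unmodified algorithm of [1]. The comparison weights or model must be supplied, for example by one training run on the full data. Inner problems are assumed to be solved exactly. The guarantees apply to the kernel proxy and not to a finite network. The constants are large and unoptimized, and we report no experiments.

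## 5 Conclusion

For kernel models with smooth convex losses, bilevel coresets admit guarantees without convexity in the weights. The optimal rate is $m^{-2}$ against weightings of bounded mass and $m^{-2/3}$ against models of bounded norm. One insertion and pruning algorithm attains both.

# Supplementary Material

## A Convex Objectives

*Proof of Proposition 1.* At most $\rho/a=m-k$ coordinates of $w$ are at least $a$. Suppose $k+1$ coordinates lie in $(0,a)$. The vectors $h$ supported on them with $\sum_ih_i=0$ form a $k$-dimensional space. By Courant–Fischer, this space contains a unit vector with $h^\top\nabla^2G(w)h<\Lambda_k$. The points $w+th$ are feasible for small $|t|$, and the penalized objective has negative second derivative along this line at $t=0$. This contradicts local minimality, so $\|w\|_0\le m$.

The penalty is $(\Lambda_ka/2)$-Lipschitz in $\ell_1$. For $v\in K$ and small $t>0$, local minimality at $w$ and convexity along $w+t(v-w)$ give

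$$0\le t\big(G(v)-G(w)\big)+t\,\tfrac{\Lambda_ka}2\|v-w\|_1.$$

Since $\|v-w\|_1\le2\rho$, the bound follows. ∎

## B Analysis of Insertion and Pruning

We prove the following statement and then deduce Theorem 2.

**Proposition 5.** *On an admissible input, Algorithm 1 stops after at most $\|v\|_0+64\gamma/\varepsilon$ updates. Its output satisfies $G(w)\le L(u)+10\varepsilon b$ and $\|w\|_0\le C_0M$, where $C_0$ depends only on $\sigma$. If $v=0$, the support size never exceeds $C_0M+1$.*

**Preliminaries.** A convex $1$-smooth function $\phi$ satisfies [19, Theorem 2.1.5]

$$\tfrac12\|\nabla\phi(z')-\nabla\phi(z)\|^2\le\phi(z')-\phi(z)-\langle\nabla\phi(z),z'-z\rangle\le\tfrac12\|z'-z\|^2.\tag{5}$$

If also $\phi\ge0$, taking $z'=z-\nabla\phi(z)$ gives $\|\nabla\phi(z)\|^2\le2\phi(z)$.

The penalty $p$ is concave and $5$-Lipschitz, with $p(0)=0$. It satisfies $x\le p(x)\le\min\{5x,2x+3\tau\}$, and $p(x)\ge4x$ on $[0,\tau]$.

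For a state $(w,\eta)$, write

$$\theta=\theta^*(w),\quad s_i=s_i(\eta),\quad g_i=\nabla\phi_i(A_i\eta),\quad d_i=\nabla\phi_i(A_i\theta)-g_i.$$

For $h\in\mathbb R^n$, write $e=\sum_ih_i\nabla\ell_i(\theta)$.

Call a state *good* if $L(\eta)\ge L(u)$ and $\Psi(w,\eta)\le\varepsilon\gamma b$. The initial state is good by (3). In a good state all three terms of (4) are nonnegative, and hence

$$\|w\|_1\le\gamma,\qquad L(\eta)\le L(u)+\varepsilon b,\qquad \sum_iw_i\|d_i\|^2\le2\Delta(w,\eta)\le2\varepsilon\gamma b.\tag{6}$$

The bound on the $d_i$ uses (5) and $\nabla_\theta f(\theta,w)=0$.

**Lemma 6.** *If $w+h\ge0$, then $V(w+h)\ge V(w)+\sum_ih_i\ell_i(\theta)-\frac12\|e\|^2$.*

*Proof.* Bound each $\ell_i$ below by its tangent at $\theta$, and use $\nabla_\theta f(\theta,w)=0$. For every $z\in\mathcal H$,

$$f(\theta+z,w+h)\ge V(w)+\sum_ih_i\ell_i(\theta)+\langle e,z\rangle+\tfrac12\|z\|^2.$$

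Now minimize over $z$. ∎

**Changing one weight.**

**Lemma 7.** *Steps 1 and 4 decrease $\Psi$ by at least $\varepsilon^2b/32$. Step 2 does not increase $\Psi$.*

*Proof.* By Lemma 6 and $\|\nabla\ell_k(\theta)\|^2\le2s_k(\theta)$, adding $t\ge-w_k$ to $w_k$ changes $\Delta$ by at most

$$t\big(s_k-s_k(\theta)\big)+t^2s_k(\theta).$$

In steps 1 and 4 we have $t=\varepsilon/8$ and $s_k(\theta)>(1+3\varepsilon)s_k$. Concavity gives $p(w_k+t)-p(w_k)\le p(t)\le2t+3\tau$. The change in $\Psi$ is therefore at most

$$s_k\big[t-t(1-t)(1+3\varepsilon)+2\varepsilon t+3\varepsilon\tau\big]\le s_k\big[-\varepsilon t+4t^2+3\varepsilon\tau\big]=-\frac{\varepsilon^2s_k}{32},$$

and $s_k\ge b$.

In step 2 we have $t=-w_k$. The point $k$ is not a violator, since step 1 did not apply. The change is at most $w_ks_k(3\varepsilon+4w_k-4\varepsilon)\le0$. ∎

**Pruning.** Suppose steps 1 and 2 do not apply. Every $i$ in the support then has $w_i>\tau$ and $s_i(\theta)\le4s_i$. Fix a level $I=I_j$, and put $a_j=a2^{-j}$ and $\mu=\varepsilon2^{3j/4}/(8a)$. For $h$ supported on $I$, define the linear form

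$$D(h)=\sum_{i\in I}h_i\big(\ell_i(\eta)-\ell_i(\theta)+\varepsilon p'(w_i)s_i\big)-\Big\langle\nabla_\theta f(\eta,w)+\varepsilon\sum_ip(w_i)\nabla\ell_i(\eta),\,e\Big\rangle.\tag{7}$$

Define also the positive semidefinite operator

$$Q=\sum_{i=1}^nA_i^*Q_iA_i,\qquad Q_i=\Big(6w_i+\frac\gamma{2n}\Big)\mathrm{Id}_c+\mathbb 1_{\{i\in I\}}\frac{d_id_i^\top+25\varepsilon^2g_ig_i^\top}{\mu s_i}.\tag{8}$$

A nonzero $h$ supported on $I$ is a *pruning direction* if

$$D(h)=0,\qquad\langle\nabla L(\eta),e\rangle=0,\qquad\langle e,Qe\rangle\le\frac\mu2\sum_{i\in I}s_ih_i^2.\tag{9}$$

These conditions are invariant under multiplication of $h$ by a nonzero real number. The normalization in step 3 is therefore possible.

**Lemma 8.** *Step 3 does not increase $\Psi$, does not decrease $L(\eta)$, and removes at least one point from the support.*

*Proof.* The last claim follows from the normalization of $h$. We bound the three terms of (4) in turn, using $0\le w_i+h_i\le2w_i$.

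*Outer loss.* Since $\langle\nabla L(\eta),e\rangle=0$, (5) gives

$$0\le L(\eta-e)-L(\eta)\le\frac1{2n}\sum_i\|A_ie\|^2.\tag{10}$$

*Inner gap.* By (5),

$$\begin{aligned}f(\eta-e,w+h)\le{}&f(\eta,w)+\sum_ih_i\ell_i(\eta)-\langle\nabla_\theta f(\eta,w),e\rangle\\&-\sum_ih_i\langle g_i,A_ie\rangle+\tfrac12\|e\|^2+\sum_iw_i\|A_ie\|^2.\end{aligned}$$

Subtract the bound of Lemma 6, and use the identity

$$\|e\|^2-\sum_ih_i\langle g_i,A_ie\rangle=\sum_ih_i\langle d_i,A_ie\rangle.$$

The change in $\Delta$ is then at most

$$\sum_ih_i\big(\ell_i(\eta)-\ell_i(\theta)\big)-\langle\nabla_\theta f(\eta,w),e\rangle+\sum_ih_i\langle d_i,A_ie\rangle+\sum_iw_i\|A_ie\|^2.\tag{11}$$

*Penalty.* On $(0,a_j)$, the integral part of $p$ has second derivative at most $-2^{3j/4}/(4a)=-2\mu/\varepsilon$. The other part is concave. For $i\in I$, both $w_i$ and $w_i+h_i$ lie in $[0,a_j]$, so

$$\varepsilon p(w_i+h_i)\le\varepsilon p(w_i)+\varepsilon p'(w_i)h_i-\mu h_i^2.$$

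For every $i$ we also have

- $s_i(\eta-e)\le s_i-\langle g_i,A_ie\rangle+\frac12\|A_ie\|^2$,
- $|p(w_i+h_i)-p(w_i)|\le5|h_i|$,
- $p(w_i+h_i)\le10w_i$.

Since $\varepsilon\le1$, the change in the penalty term is at most

$$\sum_{i\in I}\Big(\varepsilon p'(w_i)s_ih_i-\mu s_ih_i^2+5\varepsilon|h_i|\,|\langle g_i,A_ie\rangle|\Big)-\varepsilon\sum_ip(w_i)\langle g_i,A_ie\rangle+5\sum_iw_i\|A_ie\|^2.\tag{12}$$

*Sum.* For $i\in I$, Young's inequality gives

$$|h_i|\big(|\langle d_i,A_ie\rangle|+5\varepsilon|\langle g_i,A_ie\rangle|\big)\le\frac\mu2s_ih_i^2+\frac{\langle d_i,A_ie\rangle^2+25\varepsilon^2\langle g_i,A_ie\rangle^2}{\mu s_i}.$$

Adding (11), (12) and $\gamma$ times (10), we obtain

$$\Psi(w+h,\eta-e)-\Psi(w,\eta)\le D(h)-\frac\mu2\sum_{i\in I}s_ih_i^2+\langle e,Qe\rangle\le0.\qquad∎$$

By Lemmas 7 and 8, every state of the algorithm is good.

**Size of the support.**

**Lemma 9.** *If none of steps 1–3 applies in a good state, then $\|w\|_0\le C_0M$.*

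*Proof.* Fix a level $I=I_j$ of size $N\ge8$. Its weights exceed $a_j/4$, so (6) gives

$$N\le4\gamma/a_j,\qquad\sum_{i\in I}\|d_i\|^2\le8\varepsilon\gamma b/a_j.$$

Using $s_i\ge b$, $\|g_i\|^2\le2s_i$ and $\mu a_j=\varepsilon2^{-j/4}/8$, we get

$$T:=\sum_i\operatorname{tr}Q_i\le\tfrac{13}2c\gamma+\frac{208\,\varepsilon\gamma}{\mu a_j}\le2^{11}c\gamma\,2^{j/4}.$$

Let $r=\lfloor N/4\rfloor$, and let $\Pi$ be the orthogonal projection onto $\mathcal H_r^\perp$. By (2), $\|A_i\Pi\|^2\le(4/N)^\sigma$. Use the coordinates $z_i=\sqrt{s_i}\,h_i$ on $\mathbb R^I$, and let $U$ be the linear map $z\mapsto e$. Then

$$\|Q^{1/2}\Pi\|_{\rm HS}^2=\operatorname{tr}(\Pi Q\Pi)\le T(4/N)^\sigma,$$

$$\|\Pi U\|_{\rm HS}^2=\sum_{i\in I}\frac{\|\Pi\nabla\ell_i(\theta)\|^2}{s_i}\le8N(4/N)^\sigma.$$

The second bound uses $\|\nabla\phi_i(A_i\theta)\|^2\le2s_i(\theta)\le8s_i$.

Let $Z\subseteq\mathbb R^I$ be the subspace defined by the two equations in (9) and by $e\perp\mathcal H_r$. Its dimension is at least $N-r-2\ge N/2$. On $Z$ we have $Q^{1/2}U=(Q^{1/2}\Pi)(\Pi U)$.

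The sum of the singular values of a product is at most the product of the Hilbert–Schmidt norms of its factors. The smallest singular value on $Z$ is at most this sum divided by $\dim Z$. Hence some unit vector $z\in Z$ satisfies

$$\langle e,Qe\rangle\le\frac{8NT(4/N)^{2\sigma}}{(N/2)^2}=\frac{32\cdot16^\sigma\,T}{N^{1+2\sigma}}.$$

No pruning direction exists, so the right side exceeds $\mu/2$. Since $c\gamma a/\varepsilon=M^{1+2\sigma}$, this means

$$N^{1+2\sigma}<2^{20}\,16^\sigma M^{1+2\sigma}2^{-j/2}.$$

Including the levels with fewer than eight points, we conclude that

$$|I_j|\le7+2^{20}M\,2^{-j/(2+4\sigma)}\qquad\text{for all }j\ge0.$$

All positive weights exceed $\tau$, and $M\ge1$. A nonempty level therefore has $2^j<48a/\varepsilon\le48\gamma/\varepsilon\le48M^{2+2\sigma}$. There are at most $7+(2+2\sigma)\log_2M\le(9+2\sigma)M$ such levels. Finally, at most $2\gamma/a=2M$ weights exceed $a/2$. Summing proves the lemma with

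$$C_0=2+7(9+2\sigma)+\frac{2^{20}}{1-2^{-1/(2+4\sigma)}}.\qquad∎$$

*Proof of Proposition 5.* The potential is nonincreasing and stays in $[0,\varepsilon\gamma b]$. By Lemma 7, steps 1 and 4 occur at most $32\gamma/\varepsilon$ times in total. Steps 2 and 3 each shrink the support, so they occur at most $\|v\|_0+32\gamma/\varepsilon$ times in total.

Lemma 9 applies whenever step 4 or step 5 is reached. Only step 4 enlarges the support, so both size bounds follow.

At termination there is no violator. Averaging over $i$ gives $G(w)+b\le(1+3\varepsilon)(L(\eta)+b)$. By (6), $L(\eta)\le L(u)+\varepsilon b\le2b$. Hence

$$G(w)\le L(\eta)+9\varepsilon b\le L(u)+10\varepsilon b.\qquad∎$$

*Proof of Theorem 2.* For (a), take

$$u=\theta^*(v),\quad b=B,\quad\gamma=10\rho,\quad\varepsilon=100c\rho^2(C_0/m)^{2+2\sigma}.$$

For $C\ge1000\,C_0^{2+2\sigma}$ we have $\varepsilon\le1$. Condition (3) holds because $\Delta(v,u)=0$ and $\sum_iv_is_i(u)\le2B\rho$. Also $C_0M=m$, so Proposition 5 gives the claim.

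For (b), take

$$v=0,\quad b=L(u)+\delta,\quad\varepsilon=\delta/(10b),\quad\gamma=1+5R^2/\delta.$$

Then $\Delta(0,u)=\frac12\|u\|^2\le\varepsilon\gamma b$, so (3) holds. Moreover $10\varepsilon b=\delta$ and $M^{2+2\sigma}=10c\gamma^2(1+L(u)/\delta)$. Proposition 5 again gives the claim, after enlarging $C$ if necessary. ∎

## C Lower Bounds

**The instance.** Choose a multiple $n$ of $c$ with $64m\le n\le65m$. Partition $[n]$ into blocks of size $c$, and let $S(i)$ be the block containing $i$. Put $\omega=n^{-\sigma}$. For $\alpha\in(0,\frac12]$, define on $\mathcal H=\mathbb R^n$ the symmetric matrix

$$X=\sqrt\omega\Big(\mathrm{Id}-\frac{1-\sqrt\alpha}n\mathbf 1\mathbf 1^\top\Big),\qquad\text{so that}\qquad X^2=\omega\Big(\mathrm{Id}-\frac{1-\alpha}n\mathbf 1\mathbf 1^\top\Big).$$

Let $A_i\theta$ be the restriction of $X\theta$ to $S(i)$. Let $y_i\in\mathbb R^{S(i)}$ be the indicator vector of $i$, and let $\ell_i(\theta)=\frac12\|A_i\theta-y_i\|^2$. Since $\|A_i\|^2\le\omega$, condition (2) holds with $\mathcal H_r=\{0\}$ for $r<n$ and $\mathcal H_r=\mathbb R^n$ otherwise.

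Write $q=cX\theta$, and let a bar denote the mean of a vector's entries. Expanding the squares gives

$$L(\theta)=\frac12+\frac{F(q)}{2c},\qquad F(q)=\frac1n\|q\|^2-2\bar q.$$

Let $W_S=\sum_{i\in S}w_i$. Inner optimality says that $\theta^*(w)=X\nu$, where $\nu_i=w_i-W_{S(i)}q_i/c$. Put $z=(1-\alpha)c\omega\bar\nu$. From $q=cX^2\nu$ we obtain

$$(1+\omega W_{S(i)})\,q_i=c\omega w_i-z,\qquad\bar q=\frac{\alpha z}{1-\alpha}.\tag{13}$$

**Lemma 10.** *If $\|w\|_0\le m$, then $q=cX\theta^*(w)$ satisfies $F(q)\ge-64\alpha^2$.*

*Proof.* Put $s=\|q\|/\sqrt n$. We may assume $F(q)<0$. Then $s^2<2\bar q$, so $z>0$ and $s>0$. By (13), $q_i<0$ whenever $w_i=0$. Cauchy–Schwarz on the support of $w$ gives $\bar q\le\sqrt{m/n}\,s\le s/8$, and therefore $s<\frac14$.

Let $\bar q_S$ be the mean of $q$ over block $S$. Averaging (13) over the block gives $1-\bar q_S=(1+z)/(1+\omega W_S)$. With $\zeta=z/(1+z)$, it follows that

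$$\zeta=\zeta\,\bar q_{S(i)}-q_i\qquad\text{whenever }w_i=0.$$

There are at least $63n/64$ such indices, and the vector $(\bar q_{S(i)})_i$ has norm at most $\|q\|$. The triangle inequality over these indices yields $\frac34\zeta\le\zeta s+s$. Thus $\zeta\le2s<\frac12$, which gives $z\le4s$ and $\bar q\le8\alpha s$. Finally,

$$F(q)\ge s^2-16\alpha s\ge-64\alpha^2.\qquad∎$$

*Proof of Theorem 3(a).* Let $t=c\rho/n^{1+\sigma}\le1$ and $\alpha=t/256$. For $v=\frac\rho n\mathbf 1$, symmetry and uniqueness of the inner solution make $q$ constant. By (13) its entries equal $\alpha t/(1+\alpha t)$. Hence $F(q)\le-\alpha t/2=-t^2/512$, and in particular $G(v)\le\frac12$. For every $m$-sparse $w$, Lemma 10 gives $F\ge-t^2/1024$. Therefore

$$G(w)-G(v)\ge\frac{t^2}{2048\,c}\ge\frac{c\rho^2}{2048\,(65m)^{2+2\sigma}}.\qquad∎$$

*Proof of Theorem 3(b).* Put

$$N=n^{1+\sigma},\qquad\alpha=\Big(\frac{c^2R^2}{2^{16}N}\Big)^{1/3},\qquad\chi=256\alpha^2,\qquad\xi^2=\frac{c\alpha}{\chi N}.$$

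Since $c^2R^2\le N$, we have $\alpha\le\frac1{16}$ and $\chi\le1$. Since $R\ge1$ and $c\le N$, we have $\alpha\ge c/(256N)$, so $\xi^2\le1$.

Let $\theta_\parallel=\langle\theta,\mathbf 1\rangle/\sqrt n$. Add $n$ further examples, each with prediction $(\xi\theta_\parallel,0,\dots,0)$ and label $0$. Condition (2) still holds, now with $\mathcal H_r=\operatorname{span}(\mathbf 1)$ for $1\le r<n$. Because $\bar q^2=c^2\alpha\theta_\parallel^2/N$, the average loss on the $2n$ examples is

$$L(\theta)=\frac14+\frac{F(q)+\bar q^2/\chi}{4c}.$$

The numerator is minimized by $q=\frac\chi{1+\chi}\mathbf 1$, where it equals $-\frac\chi{1+\chi}\in[-\frac12,-128\alpha^2]$. The corresponding model $u$ is parallel to $\mathbf 1$ and satisfies

$$L(u)\in[\tfrac18,\tfrac14],\qquad\|u\|^2\le\frac{\chi^2N}{c^2\alpha}=R^2.$$

Inner optimality gives $G(t\mathbf 1)\le L(u)+\|u\|^2/(4nt)$ for all $t>0$, so $G^*=L(u)$.

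Now let $w$ be $m$-sparse, with total weight $W$ on the added examples. These examples add $\frac12W\xi^2\theta_\parallel^2$ to the inner objective. Rescaling $\theta_\parallel$ by $\sqrt{1+W\xi^2}$ turns the inner problem into that of the original instance with parameter $\alpha/(1+W\xi^2)\le\alpha$, and leaves $q$ unchanged. Lemma 10 therefore gives $F(q)\ge-64\alpha^2$. Hence

$$G(w)-G^*\ge\frac{16\alpha^2}c\ge16\,c^{1/3}\Big(\frac{R^2}{2^{16}(65m)^{1+\sigma}}\Big)^{2/3}.\qquad∎$$
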